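# On One-Sided Support Recovery with Sparse CCA: A Discontinuous Signal Threshold and a Computational Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the entries of one canonical direction $v\in\mathbb R^q$ must be for exact recovery of its support, when the other direction $u\in\mathbb R^p$ is at the edge of estimability. The model is Gaussian and of rank one, with canonical correlation $\rho$, an $s_x$-sparse $u$, and $n\sim\gamma\rho^{-2}s_x\log(p/s_x)$ observations. When $X$ has identity covariance, the minimal squared signal is $(\log q/n)(p/s_x)^{\Psi+o(1)}$, and we determine $\Psi$. It follows an explicit positive curve up to $\gamma_1=2\rho^2/\log\{1/(1-\rho^2)\}$ and then jumps to zero. For low degree polynomials there is no jump: their exponent stays on the curve until $\gamma=2$. The resulting statistical-computational gap is polynomial in the signal strength. It occurs even when $v$ has two nonzero entries and the dependence between the views is easy to detect. An unknown, well conditioned covariance of $X$ does not move the jump, but strictly increases the exponent for small $\gamma$.

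## I. Introduction

Canonical correlation analysis (CCA) summarizes the dependence between $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ through maximally correlated projections $u^TX$ and $v^TY$. In high dimensions, $u$ and $v$ are assumed sparse, and their supports identify the variables responsible for the dependence. Often only one support is of interest. For instance, one may want the few exposures associated with a molecular profile, although the profile involves too many features to identify.

Laha and Mukherjee [1] initiated the study of the limits of support recovery in sparse CCA. They proved that the nonzero entries of $v$ must be at least of order $\sqrt{\log q/n}$, a bound in which $u$ plays no role. Their upper bound matches it up to a factor depending on the sparsity of $\Sigma_y^{-1}$, but requires an accurate preliminary estimator of $u$. This leads to our question: *what happens to the minimal signal strength of $v$ at the sample size where $u$ ceases to be estimable?*

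To our knowledge, this question has not been studied. The estimation theory of [2] works at sample sizes where both directions are estimable. The recent support guarantee of [3] needs incoherence and $n\gtrsim(s_x+s_y)s_xs_y\log(p+q)$, where $s_x$ and $s_y$ are the two sparsities. In additive noise models, one singular vector can be recovered without the other when the latter is dense [4], [5]. For planted submatrices, [6] treats joint selection of rows and columns, and [7] gives detection rates for all shapes up to constants. Rates up to constants cannot answer our question, because the constant in the sample size appears in the *exponent* of the signal strength.

The closest results concern sparse regression. Reeves, Xu and Zadik [8] found an all-or-nothing transition at the sample size corresponding to $\gamma_1$, for sparsity below $p^{1/2-\delta}$ and large signal-to-noise ratio; see also [9], [10]. The value $\gamma=2$ is the message passing threshold in [9], and [11] gives low degree bounds for detection. Knowing that the correlation with $u$ tends to zero does not suffice here, since a polynomially small correlation can still reveal the support of $v$. We need its exact order, both with and without computational constraints.

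### A. Summary of Main Results

Define
$$\psi(\gamma)=\max_{0\le a\le1}\Big\{a-\frac{\gamma a(1+a)}2\Big\}=\begin{cases}1-\gamma,&0<\gamma\le2/3,\\ (2-\gamma)^2/(8\gamma),&2/3\le\gamma\le2,\\ 0,&\gamma\ge2,\end{cases}\tag{1}$$
and, for $\kappa\ge1$,
$$\gamma_\kappa=\frac{2\rho^2}{\log\{\kappa/(1-\rho^2)\}+\kappa^{-1}-1}.$$
This quantity decreases in $\kappa$, and $\gamma_1<2$.

*1) Identity covariance of $X$:* The exponent $\Psi$ in the minimal squared signal $(\log q/n)(p/s_x)^{\Psi+o(1)}$ is as follows.

| Range | All decoders | Low degree polynomials |
|---|---|---|
| $\gamma<\gamma_1$ | $\psi(\gamma)$ | $\psi(\gamma)$ |
| $\gamma_1<\gamma<2$ | $0$ | $\psi(\gamma)$ |
| $\gamma\ge2$ | $0$ | $0$ |

The last column is attained in polynomial time when $s_y$ is bounded or $s_y^2p\log q=o(n^2)$.

*2) Unknown covariance of $X$:* With condition number up to $\kappa$, the exponent is exactly $\psi(\gamma/\kappa)$ for $\gamma<\gamma_\kappa$. It is at least $\psi(\gamma_1)>0$ for all $\gamma<\gamma_1$, and it is zero for $\gamma>\gamma_1$. No precision matrix is estimated or assumed sparse.

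### B. Notation

We write $D(x)$ for the support of $x$, $\|x\|$ for its Euclidean norm, and $[k]=\{1,\dots,k\}$. Soft thresholding at level $\theta$ is $\eta(x)=\operatorname{sign}(x)(|x|-\theta)_+$, applied entrywise. The data matrices of the sample under discussion are $\mathbf X$ and $\mathbf Y$, with subscripts selecting columns. Normalizing the zero vector returns an arbitrary unit vector. Positive constants $c,C$ depend only on fixed parameters and may change between lines. "With high probability" means with probability $1-o(1)$, uniformly over the model.

## II. Mathematical Formalism

**Definition 1.** Fix $\rho\in(0,1)$ and $\kappa,\mathcal B\ge1$. The class $\mathcal P(\kappa,\tau)$ consists of the centered Gaussian laws of $(X,Y)$ such that:

- **A1** (Rank one) $\Sigma_{xy}=\rho\Sigma_xuv^T\Sigma_y$, with $u^T\Sigma_xu=v^T\Sigma_yv=1$.
- **A2** (Sparsity) $|D(u)|\le s_x$ and $|D(v)|=s_y$.
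- **A3** (Eigenvalues) $\kappa^{-1}I\preceq\Sigma_x\preceq I$ and $\mathcal B^{-1}I\preceq\Sigma_y\preceq\mathcal BI$.
- **A4** (Signal) $|v_j|\ge\tau$ for all $j\in D(v)$.

The choice $\kappa=1$ forces $\Sigma_x=I$. The eigenvalue assumption of [1] corresponds to $\kappa=\mathcal B^2$ after rescaling $X$. The class is nonempty if $s_y\tau^2\le1$ and empty if $s_y\tau^2>\mathcal B$.

We observe $n$ independent copies of $(X,Y)$. A decoder $\widehat D$ is *consistent* if $\sup_{\mathbb P\in\mathcal P(\kappa,\tau)}\mathbb P(\widehat D\ne D(v))\to0$. The following condition is in force throughout.

**Condition 1** (Critical regime). We have $n,q\to\infty$, $2\le s_y\le q/2$, and
$$L:=\log(p/s_x)\to\infty,\qquad \frac{\rho^2n}{s_xL}\to\gamma\in(0,\infty).$$

In particular, $s_x=o(n)$ and $n=o(p)$. We measure signals on the scale
$$\tau_b^2=\frac{\log q}n\Big(\frac p{s_x}\Big)^b,$$
and the quality of directions by the *alignments*
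$$A_x(h)=\frac{(h^T\Sigma_xu)^2}{h^T\Sigma_xh},\qquad A_y(w)=\frac{(w^T\Sigma_yv)^2}{w^T\Sigma_yw}.$$

## III. Main Results

We first give a general decoder. Its guarantees raise two questions, which the subsequent subsections answer.

### A. A General Method

For every $h\in\mathbb R^p$,
$$\mathbb E[h^TX\mid Y]=\varrho(h)\,v^TY,\qquad \varrho(h):=\rho\,h^T\Sigma_xu.\tag{2}$$
This identity also underlies the refinement stage of [2]. The regression coefficient is proportional to $v$ however poorly $h$ approximates $u$. We call $h$ a *probe*.

Fix a small $\delta>0$. Reserve four subsamples $O_1,\dots,O_4$ of size $\lfloor\delta n\rfloor$, and let $O_0$ contain the remaining $m\ge(1-4\delta)n$ observations.

**Algorithm 1.**

1. *Candidates.* Let $\mathcal W$ be a $(\sqrt\delta/\mathcal B)$-net of the $s_y$-sparse unit vectors in $\mathbb R^q$. Appendix B gives a smaller substitute computed from $O_3$ and $O_4$.
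2. *Probes.* For each $w\in\mathcal W$, compute a unit vector $h_w$ from $\mathbf X$ and $z=\mathbf Yw$ on $O_0$.
3. *Selection.* On $O_1$, find $\widehat w\in\mathcal W$ maximizing $|h_w^T\widehat\Sigma_{xy}w|$.
4. *Regression.* On $O_2$, run the stepwise regression of Appendix E with response $\mathbf Xh_{\widehat w}$ and design $\mathbf Y$. Return the selected set.

We use two probes.

*Threshold probe.* Let $\widehat d_i^{\,2}=\{\|\mathbf X_i\|^2-(z^T\mathbf X_i)^2/\|z\|^2\}/(m-1)$, and form the $t$-statistics $g_i=z^T\mathbf X_i/(\|z\|\widehat d_i)$. Take $(h_w)_i\propto\eta(g_i)/\widehat d_i$, with
$$\theta=\vartheta\sqrt L,\qquad\vartheta=\min\Big\{2\sqrt{\bar\gamma},\ \frac1{\sqrt{\bar\gamma}}+\frac{\sqrt{\bar\gamma}}2\Big\},\qquad\bar\gamma=\gamma/\kappa.$$
This is the ideal threshold of Donoho and Jin [12] for classification with rare and weak independent features. The two branches of (1) have counterparts in their work.

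*Scan probe.* Let $h_w$ maximize $(z^T\mathbf Xh)^2/\|\mathbf Xh\|^2$ over a $\sqrt{\delta/\kappa}$-net $\mathcal H$ of the $s_x$-sparse unit vectors.

**Theorem 1.** *Fix $\epsilon>0$, and let $\delta$ be a sufficiently small constant.*

*A. If $\gamma<2\kappa$ and $\tau\ge\tau_{\psi(\gamma/\kappa)+\epsilon}$, Algorithm 1 with the threshold probe is consistent. It runs in polynomial time if $s_y=O(1)$. If $s_y^2p\log q=o(n^2)$, both conclusions hold with the substitute candidate set.*

*B. If $\gamma>\gamma_1$, there is a constant $C$ such that Algorithm 1 with the scan probe is consistent whenever $\tau\ge C\sqrt{\log q/n}$.*

For $\gamma\ge2\kappa$, discarding observations and applying part A gives any positive exponent.

*Main idea behind the proof of Theorem 1.* A probe with alignment $\omega$ turns Step 4 into a regression with effective sample size $n\omega$. The threshold probe achieves $\omega\approx(p/s_x)^{-\psi(\gamma/\kappa)}$. Above $\gamma_1$, no sparse direction nearly uncorrelated with $z$ can reach sample correlation $\rho$ by chance, so the scan probe achieves $\omega\asymp1$. The proof is in Appendix B.

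The two guarantees differ by a power of $p/s_x$ at $\gamma_1$.

**Question 1.** Does the optimal exponent jump, or can a better decoder interpolate between the two guarantees?

**Question 2.** Can the exhaustive search in part B be avoided when $\gamma<2$?

### B. Information Theoretic Lower Bounds: Answer to Question 1

**Theorem 2.** *Fix $\epsilon>0$ and $\kappa'\in[1,\kappa]$. If $\gamma<\gamma_{\kappa'}$, $s_y\tau^2\le1$ and $\tau\le\tau_{\psi(\gamma/\kappa')-\epsilon}$, then*
$$\inf_{\widehat D}\ \sup_{\mathbb P\in\mathcal P(\kappa,\tau)}\mathbb P(\widehat D\ne D(v))\to1.$$

Taking $\kappa'=\kappa$ shows that Theorem 1A has the optimal exponent for $\gamma<\gamma_\kappa$. Taking $\kappa'=1$ shows that the exponent exceeds $\psi(\gamma_1)>0$ everywhere below $\gamma_1$. Theorem 1B is optimal up to a constant by the bound of [1], which also follows from (5) below. Hence the jump occurs, at the same location for every $\kappa$.

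For example, take $\kappa=1$, $p=n^2$, $q=n$, $s_y=2$ and $\rho^2=0.9$. Then $\gamma_1\approx0.78$. As $\gamma$ crosses this value, the minimal signal falls from about $n^{-0.38}$ to $n^{-1/2+o(1)}$.

**Remark 1.** Suppose $\gamma<\gamma_1$ and $s_y\log q=o(n)$. Then no estimator of $u$ has alignment bounded away from zero with high probability. Otherwise Step 4, applied to $\delta n$ further observations, would contradict Theorem 2. So the preliminary estimator required in [1] does not exist in this range.

*Main idea behind the proof of Theorem 2.* Fixing $u$, as in [1], cannot give a positive exponent, so we draw it at random. Let $k(t)$ be the mutual information between $\mathbf X$ and one response whose squared correlation with $u^TX$ is $t$. The information carried by a weak entry of $v$ is exactly an increment of $k$. These increments increase with $t$, so it suffices to bound $k$ slightly above $\rho^2$. This step resembles the area argument of [8], with correlation in place of sample size. To bound $k$ sharply, we average the likelihood over only the columns outside the true support, and treat the rest by a fractional moment. The proof is in Appendix C.

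### C. Computational Limits and Low Degree Polynomials: Answer to Question 2

Let $\kappa=1$. The hardness evidence in [1] comes from testing the independence of $X$ and $Y$. That test is easy here when $s_y=O(1)$ and $\tau_{\psi(\gamma)+\epsilon}\to0$. Indeed, by Lemma 3, the largest score in Step 3 exceeds its order $\sqrt{\log q/n}$ under independence, whatever the value of $\tau$. We therefore need a null hypothesis under which $u$ is still planted.

*1) Reduction to a Testing Problem:* Divide the coordinates into $s_x$ blocks of size $\lfloor p/s_x\rfloor$, leaving any remainder unused. Under the prior $\pi$, each block independently contains one nonzero entry $\pm s_x^{-1/2}$, with uniform location and sign.

Put $t=\rho^2(1-\tau^2)$ and draw $u\sim\pi$. Given $u$, observe independently
$$g\sim N(\sqrt{tn}\,u,I_p),\qquad\begin{pmatrix}x_a\\ y_a\end{pmatrix}\sim N\left(0,\begin{pmatrix}I_p-tuu^T&\Delta u\\ \Delta u^T&1\end{pmatrix}\right),\quad a\in[n-1].$$
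Let $\mathbb Q_n$ and $\mathbb P_n$ be the laws of these observations for $\Delta=0$ and $\Delta=\rho\tau$, respectively. Informally, all of $v$ but one entry is known, and we test whether one more variable belongs to its support.

**Lemma 1.** *Suppose $s_y\tau^2\le1$. A consistent polynomial time decoder for $\mathcal P(1,\tau)$ yields a randomized polynomial time test of $\mathbb Q_n$ against $\mathbb P_n$ whose two error probabilities tend to zero.*

*2) Background on the Low Degree Framework:* Define
$$\mathrm{Adv}(D_n)=\sup_f\frac{\mathbb E_{\mathbb P_n}f}{(\mathbb E_{\mathbb Q_n}f^2)^{1/2}}.$$
Here $f$ ranges over polynomials of degree at most $D_n$ in the pairs $(x_a,y_a)$, whose coefficients may be arbitrary square integrable functions of $g$. If $\mathrm{Adv}(D_n)\to1$, the mean of every such statistic changes by a vanishing fraction of its null standard deviation. For $D_n\gg\log n$, this is standard evidence of computational hardness [13]–[15]. It is not a proof of hardness for all polynomial time algorithms.

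*3) Main Result:*

**Theorem 3.** *Fix $\epsilon>0$. Suppose $\gamma<2$, $n\ge(p/s_x)^{\psi(\gamma)}$, and*
$$\tau^2\le n^{-1}(p/s_x)^{\psi(\gamma)-\epsilon}.$$
*There is $c>0$ such that $\mathrm{Adv}(D_n)\to1$ whenever $D_n\le(p/s_x)^c$.*

The condition on $n$ says that the critical signal $n^{-1/2}(p/s_x)^{\psi(\gamma)/2}$ is at most one. When $p/s_x$ and $q$ are powers of $n$, the theorem covers polynomially large degrees, and its exponent matches Theorem 1A. For $\gamma_1<\gamma<2$, low degree methods thus lose a factor $(p/s_x)^{\psi(\gamma)/2+o(1)}$ in signal strength.

*Main idea behind the proof of Theorem 3.* The second branch of $\psi$ reflects the saturation of posterior probabilities at large $|g_i|$. We capture it exactly by conditioning on $g$, which leaves the blocks of $u$ independent. To the remaining data we apply the Jensen and cumulant method of Schramm and Wein [14], in the two-distribution form of [15]. Only connected graphs contribute, and their contributions decay geometrically. The proof is in Appendix D.

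## IV. Discussion

For $\Sigma_x=I$, we have determined the statistical exponent at every $\gamma\ne\gamma_1$, together with its low degree counterpart. For $\kappa>1$ and $\gamma_\kappa<\gamma<\gamma_1$, our bounds do not match. The exponent there lies between $\psi(\gamma/\kappa')$ and $\psi(\gamma/\kappa)$, where $\gamma_{\kappa'}=\gamma$. Closing this gap requires understanding what the marginal law of $X$ reveals about $u$. Our analysis is confined to Gaussian models of rank one, and the tuning uses $\rho,\kappa,\mathcal B,s_x$ and $s_y$. Higher rank and adaptation remain open.

## Appendix A. Proof Preliminaries

We abbreviate $s=s_x$. We use standard covering bounds, Bernstein's inequality, and concentration of chi-square variables and Gaussian sample covariance matrices [16]. We also use the Gaussian Poincaré inequality $\operatorname{Var}f(\xi)\le\|\operatorname{Cov}\xi\|_{op}\,\mathbb E\|\nabla f(\xi)\|^2$.

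For unit vectors, A3 gives
$$1-A_y(w)\le\mathcal B^2\big\|w-v/\|v\|\big\|^2,\qquad1-A_x(h)\le\kappa\big\|h-u/\|u\|\big\|^2.$$
Thus each of $\mathcal W$ and $\mathcal H$ contains a vector of alignment at least $1-\delta$. The nets can be chosen with $|\mathcal W|\le q^{2s_y}$ for large $q$, and $\log|\mathcal H|\le sL+O(s)$.

Both probes are invariant to the scale of $z$, so we may normalize $z\sim N(0,I_m)$. Then
$$\mathbf X=za^T+\mathbf E,\qquad a=\pm\rho\sqrt{A_y(w)}\,\Sigma_xu.\tag{3}$$
Here $\mathbf E$ is independent of $z$ and has independent $N(0,\Gamma)$ rows, where $(1-\rho^2)\kappa^{-1}I\preceq\Gamma=\Sigma_x-aa^T\preceq I$.

In Appendices C and D we take $L=\log\lfloor p/s\rfloor$, which changes it by $o(1)$.

## Appendix B. Proof of Theorem 1

**Lemma 2.** *Let $\omega\in(0,1]$ be deterministic. Suppose $|\mathcal W|\le q^{2s_y}$, and the candidates and probes are independent of $O_1$ and $O_2$. Suppose that, with high probability, some $w\in\mathcal W$ has $A_y(w)\ge1/2$ and $A_x(h_w)\ge\omega$. Then Algorithm 1 is consistent if $\tau^2\ge K\log q/(n\omega)$ for a sufficiently large constant $K$.*

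*Proof.* Since $s_y\tau^2\le\mathcal B$, we have $s_y\log q\le\mathcal Bn\omega/K$. By Bernstein's inequality and a union bound, with high probability all scores in Step 3 are within
$$C\sqrt{s_y\log q/n}\le C\sqrt{\omega/K}$$
of their population values $|\varrho(h_w)|\,|w^T\Sigma_yv|$. The largest population value is at least $\rho\sqrt{\omega/(2\kappa\mathcal B)}$, and always $|w^T\Sigma_yv|\le\sqrt{\mathcal B}$. For large $K$, therefore, $\varrho(h_{\widehat w})^2\ge c\omega$ with $c$ independent of $K$.

By (2), Step 4 is a Gaussian regression with support $D(v)$. Its response variance is at most one, and its squared nonzero coefficients are at least $cK\log q/n$. Lemma 6 applies. ∎

### A. Proof of Part A

Write $\psi=\psi(\bar\gamma)$.

**Lemma 3.** *Suppose $\bar\gamma<2$, $n\ge e^{(\psi+\epsilon)L}$, and $A_y(w)\ge1-\delta$. For small $\delta$, the threshold probe satisfies $A_x(h_w)\ge ce^{-(\psi+\epsilon/2)L}$ with high probability.*

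*Proof.* Put $\phi=(\vartheta-\sqrt{\bar\gamma})^2/2$. Substitution shows that $\vartheta>\sqrt{\bar\gamma}$ and
$$\psi=\max\{\phi,\ 1+2\phi-\vartheta^2/2\}.$$
The assumption on $n$ gives $\log p=O(\log n)$. Hence, with high probability, $\|z\|^2=(1+o(1))m$ and $\widehat d_i^{\,2}=(1+o(1))\Gamma_{ii}$ uniformly in $i$. Condition on such values. They are independent of $\mathbf E^Tz/\|z\|$, so
$$g=\mu+\xi,\qquad\mu_i=\|z\|a_i/\widehat d_i,$$
where $\xi$ is centered Gaussian, has covariance at most $CI$, and has variances $\sigma_i^2=1+o(1)$. Define
$$W=\mu^T\eta(g),\qquad V=\sum_i\mu_i^2\,\mathbb P(|g_i|>\theta),\qquad M=\|\eta(\xi)\|^2.$$

*Lower bound on $V$.* Let $S=D(u)$. Since $\|(\Sigma_xu)_S\|\ge1/\|u\|\ge\kappa^{-1/2}$, eventually $\|\mu_S\|^2\ge(1-6\delta)\bar\gamma sL$. The coordinates in $S$ with $\mu_i^2\ge(1-7\delta)\bar\gamma L$ therefore contribute at least $\delta\bar\gamma sL$ to this squared norm. For each of them,
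$$\mathbb P(|g_i|>\theta)\ge\exp\Big\{-\tfrac12\big(\vartheta-\sqrt{(1-7\delta)\bar\gamma}\big)^2L-o(L)\Big\}.$$
For small $\delta$, this gives $V\ge ne^{-(\phi+\epsilon/8)L}\ge e^{\epsilon L/2}$.

*Lower bound on $W$.* For $x\ge0$, let $r_i(x)=\mathbb P(|x+\xi_i|>\theta)$. Then $\mathbb E\eta(x+\xi_i)=\int_0^xr_i$. The standard normal hazard rate at $y$ is at most $1+y_+$, so $r_i'\le C\theta r_i$. If $x\le2\theta$, integration over $[x(1-\theta^{-2}),x]$ yields
$$\mathbb E\eta(x+\xi_i)\ge c\theta^{-2}x\,r_i(x).$$
The same holds for $x>2\theta$, since the left side is at least $x-\theta$. By symmetry in the sign of $\mu_i$, we obtain $\mathbb EW\ge cV/L$. Poincaré's inequality gives $\operatorname{Var}W\le CV$. As $V/L^2\to\infty$, Chebyshev's inequality shows that $W\ge ne^{-(\phi+\epsilon/6)L}$ with high probability.

*Norm of the probe.* We have $\mathbb E\eta(\xi_i)^2\le\sigma_i^2e^{-\theta^2/(2\sigma_i^2)}$. By Markov's inequality, $M\le pe^{-(\vartheta^2/2-\epsilon/6)L}$ with high probability. The function $\|\eta(\cdot)\|^2/2$ is convex with gradient $\eta$, so $\|\eta(g)\|^2\le M+2W$. Therefore
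$$A_x(h_w)\ge\frac{cW^2}{n(M+2W)}\ge c\min\Big\{\frac{W^2}{nM},\frac Wn\Big\}.$$
Inserting the bounds and using $n/p\ge e^{-L}$ proves the lemma. ∎

If $\mathcal P(\kappa,\tau)$ is nonempty, then $\tau^2\le\mathcal B$, and the hypothesis of part A implies $n\ge e^{(\psi+\epsilon)L}$ eventually. Lemmas 2 and 3 prove consistency. For bounded $s_y$, the net has polynomial size.

It remains to construct the substitute candidates when $s_y^2p\log q=o(n^2)$. For each $j\in[q]$, compute the unit vector $h^{(j)}\propto\mathbf X^T\mathbf Y_j$ on $O_3$. Run the stepwise regression of $\mathbf Xh^{(j)}$ on $\mathbf Y$ on $O_4$. Let $\mathcal W$ consist of the $q$ normalized coefficient vectors.

Since $1\le\|v\|_1\|\Sigma_yv\|_\infty$, some coordinate vector $e_j$ has $A_y(e_j)\ge1/(\mathcal B^2s_y)$. For this $j$, (3) shows that $\mathbf X^Tz/\|z\|$ has squared norm $O_P(p)$. Its inner product with $\Sigma_xu$ is at least $c\sqrt{n/s_y}-O_P(1)$ in absolute value. Hence $\varrho(h^{(j)})^{-2}=O_P(s_yp/n)$. By Lemma 6, the fitted vector estimates $\varrho(h^{(j)})v$ with relative squared error $O_P(s_y^2p\log q/n^2)=o_P(1)$. Its alignment tends to one, so Lemmas 2 and 3 apply conditionally on $O_3$ and $O_4$. ∎

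### B. Proof of Part B

Fix $w\in\mathcal W$ with $A_y(w)\ge1-\delta$. The correlation $r_h$ between $h^TX$ and $w^TY$ satisfies $r_h^2=\rho^2A_x(h)A_y(w)$. Let $\widehat r_h$ be its uncentered sample version, and put $t_1=\rho^2(1-3\delta)$. Some $h\in\mathcal H$ has $r_h^2\ge\rho^2(1-\delta)^2$, so $\max_h\widehat r_h^{\,2}\ge t_1$ with high probability.

Now suppose $A_x(h)\le\delta^2$, so that $|r_h|\le\delta$. The standardized bivariate normal density with correlation $r$ is at most $\{(1+|r|)/(1-|r|)\}^{1/2}$ times the density of $N(0,(1+|r|)I_2)$. Under the latter law, $\widehat r^{\,2}$ is $\mathrm{Beta}(\frac12,\frac{m-1}2)$, which is stochastically smaller than $\mathrm{Beta}(1,\frac{m-1}2)$. The probability that any such $h$ has $\widehat r_h^{\,2}\ge t_1$ is thus at most
$$e^{sL+O(s)}\Big(\frac{1+\delta}{1-\delta}\Big)^{m/2}(1-t_1)^{(m-1)/2}.$$
Since $-\frac n2\log(1-\rho^2)=(\gamma/\gamma_1+o(1))sL$, this tends to zero for small $\delta$. Hence $A_x(h_w)>\delta^2$ with high probability. Apply Lemma 2 with $\omega=\delta^2$. ∎

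## Appendix C. Proof of Theorem 2

Put $\lambda=1/\kappa'$. Draw $\alpha\sim\pi$ and set
$$\Sigma_x=I-(1-\lambda)\alpha\alpha^T,\qquad u=\alpha/\sqrt\lambda,\qquad\Sigma_y=I.$$
For $t\in[0,1)$, consider a standard normal response that, given $\alpha$, is jointly Gaussian with $X$ and has covariance $\sqrt{\lambda t}\,\alpha$ with it. Let $(\mathbf X,z)$ be $n$ conditionally independent observations. Define $k(t)=I(\mathbf X;z)$, with $\alpha$ unobserved.

**Lemma 4.** *If $0<d\le t_0<t<1$, then $k(t_0)-k(t_0-d)\le d\,k(t)/(t-t_0)$.*

*Proof.* Consider a standard normal vector of responses whose cross-covariance with $X$ is $\sqrt\lambda\,\alpha b^T$, where $\|b\|<1$. Its data matrix $\mathbf Z$ has independent columns and is independent of $\alpha$. The conditional law of $\mathbf X$ depends on $\mathbf Z$ only through $\mathbf Zb$, so $I(\mathbf X;\mathbf Z)=k(\|b\|^2)$. The same holds for any subset of the columns. For $1\notin A$, the chain rule and independence give
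$$I(\mathbf Z_1;\mathbf X,\mathbf Z_A)=k(b_1^2+\|b_A\|^2)-k(\|b_A\|^2).\tag{4}$$
The left side is nonnegative and increases with $A$. Thus $k$ is nondecreasing, and so is $x\mapsto k(x+d)-k(x)$.

Starting from $t_0-d$, we can fit $\lfloor(t-t_0)/d\rfloor+1$ consecutive intervals of length $d$ below $t$. Each increment of $k$ is at least the first, and their sum is at most $k(t)$. ∎

**Lemma 5.** *Fix $t\in(0,1)$, and put $\beta=1-\lambda+\lambda t$ and*
$$F(x)=\tfrac12\{-\log(1-\beta x)-(1-\lambda)x\}.$$
*If $\lim nF(1)/(sL)<1$, then, with $\gamma'=\lambda t\gamma/\rho^2$,*
$$k(t)\le s\,e^{-(\psi(\gamma')-o(1))L}+o(1).$$

*Proof.* The function $F$ is convex, with $F(0)=0$ and $F'(0)=\lambda t/2$. In particular, the hypothesis implies $\gamma'<2$. Put $\mu^2=\lambda tn/s\sim\gamma'L$.

*Step 1: Averaging outside the support.* For $x=\|w\|^2\le1$, consider the model in which, given $z$, the rows of $\mathbf X$ are independent $N(\sqrt{\lambda t}\,z_aw,\ I-\beta ww^T)$. Its likelihood ratio against standard Gaussian rows satisfies
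$$\log\mathcal L_w=-\frac n2\log(1-\beta x)+\frac{2\sqrt{\lambda t}\,z^T\mathbf Xw-\lambda tx\|z\|^2-\beta\|\mathbf Xw\|^2}{2(1-\beta x)}.$$
Completing the square gives $\log\mathcal L_w\le C(n+\|z\|^2)$.

Mutual information is at most the divergence from any product measure. Hence $k(t)\le\mathbb E\log\mathbb E_{\alpha'}\mathcal L_{\alpha'}$, where $\alpha'\sim\pi$ is independent of the data. Fix the true $\alpha$, with support $S$. The columns outside $S$ are standard Gaussian and independent of $(\mathbf X_S,z)$. Averaging over them turns $\mathcal L_{\alpha'}$ into $\mathcal L_{\alpha'_S}$, where $\alpha'_S$ is $\alpha'$ with its entries outside $S$ set to zero.

For $A\subset S$, we have $\mathbb P(A\subset D(\alpha'))=e^{-L|A|}$. Jensen's inequality therefore gives
$$k(t)\le\mathbb E\log\sum_{A\subset S}e^{-L|A|}\mathcal L_A^*,$$
where $\mathcal L_A^*$ is the maximum of $\mathcal L_w$ over vectors with entries $\pm s^{-1/2}$ on $A$ and zero elsewhere.

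*Step 2: A uniform likelihood bound.* Let
$$\xi=\mathbf X_S^Tz/\|z\|-\sqrt{\lambda t}\,\|z\|\alpha_S.$$
This vector is centered Gaussian with covariance at most $I$. For a small fixed $\delta$, let $\mathcal E$ be the event
$$\|z\|^2\le(1+\delta)n,\qquad\|\xi\|\le\delta\sqrt n,\qquad\|\mathbf X_S^T\mathbf X_S/n-(\Sigma_x)_{SS}\|_{op}\le\delta.$$
Since $s=o(n)$, we have $\mathbb P(\mathcal E^c)\le e^{-cn}$. By the crude bound in Step 1 and Cauchy–Schwarz, $\mathcal E^c$ contributes at most $o(1)$ to the expectation.

For $w$ as in the definition of $\mathcal L_A^*$, we have $x=|A|/s$ and $|\alpha^Tw|\le x$. On $\mathcal E$,
$$\sqrt{\lambda t}\,z^T\mathbf Xw\le\lambda tx\|z\|^2+(1+\delta)\mu\|\xi_A\|_1,$$
$$\|\mathbf Xw\|^2\ge nx\{1-(1-\lambda)x-\delta\}.$$
Substituting and using $\lambda t-\beta=-(1-\lambda)$ yields
$$\log\mathcal L_A^*\le nF(x)+\frac{\delta nx+(1+\delta)\mu\|\xi_A\|_1}{1-\beta x}.$$

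*Step 3: Large intersections.* By convexity and the hypothesis, $nF(x)\le(1-c_0)xsL$ for some $c_0>0$ independent of $\delta$. Also $\mu\|\xi_A\|_1\le\delta n$ on $\mathcal E$. For small $\delta$, the sets with $x>\sqrt\delta$ thus contribute to the sum at most
$$2^s\exp\{-c_0\sqrt\delta\,sL+3\delta n/(1-\beta)\}\le e^{-cn}.$$

*Step 4: Small intersections.* For $x\le\sqrt\delta$, the identity $nxF'(0)=|A|\mu^2/2$ gives
$$\log\mathcal L_A^*\le\nu\sum_{i\in A}(\mu^2/2+\mu|\xi_i|),$$
where $\nu=\nu(\delta)\to1$ as $\delta\to0$. These sets contribute at most $\prod_{i\in S}(1+R_i)$, where
$$R_i=\exp\{-L+\nu(\mu^2/2+\mu|\xi_i|)\}.$$
This product is at least one, so $k(t)\le\sum_{i\in S}\mathbb E\log(1+R_i)+o(1)$.

Let $a\in(0,1]$ attain the maximum in (1) at $\gamma'$. Since $\log(1+R)\le R^a/a$,
$$\mathbb E\log(1+R_i)\le\frac2a\exp\Big\{-aL+\frac{(a\nu+a^2\nu^2)\mu^2}2\Big\}.$$
The lemma follows because $\delta$ is arbitrarily small. ∎

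*Proof of Theorem 2.* Let $v_0$ be the unit vector with equal positive entries on $[s_y-1]$. For $j\ge s_y$, put $v^{(j)}=\sqrt{1-\tau^2}\,v_0+\tau e_j$. Since $s_y\tau^2\le1$, these vectors satisfy A2 and A4. Let $P_j$ be the law of the data under $v^{(j)}$, averaged over $\alpha$. Define $P_0$ by deleting the term $\tau e_j$ from the cross-covariance.

Under $P_0$ and $P_j$, the data other than $\mathbf Y_j$ have the same law. Under $P_0$, they are independent of $\mathbf Y_j$. By (4) and Lemma 4, for any fixed $t\in(\rho^2,1)$,
$$KL(P_j\mid P_0)=k(\rho^2)-k(\rho^2-\rho^2\tau^2)\le C\tau^2k(t).$$
By Fano's inequality, the average success probability of any decoder is at most
$$\frac{C\tau^2k(t)+\log2}{\log(q/2)}.\tag{5}$$
The trivial estimate $k(t)\le-\frac n2\log(1-t)$ recovers the bound of [1].

At $t=\rho^2$, we have $\lim nF(1)/(sL)=\gamma/\gamma_{\kappa'}<1$. Choose $t>\rho^2$ so close to $\rho^2$ that Lemma 5 applies and $\psi(\gamma')>\psi(\gamma/\kappa')-\epsilon/2$. Since $s\le n$,
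$$\tau^2k(t)\le e^{-\epsilon L/2}\log q+o(1).$$
Thus (5) tends to zero. ∎

## Appendix D. Proofs of Lemma 1 and Theorem 3

### A. Proof of Lemma 1

Draw independently $z\sim N(0,I_n)$, $y_0\sim N(0,1)$, and $J$ uniform on $\{s_y,\dots,q\}$. Let $R$ be an orthogonal matrix with first column $z/\|z\|$. Set $\mathbf X=R[g,x_1,\dots,x_{n-1}]^T$. Draw a standard Gaussian $\mathbf Y$ conditioned on $\mathbf Yv_0=z$, and replace its $J$th column by $R(y_0,\dots,y_{n-1})^T$. Reject if the decoder returns $[s_y-1]\cup\{J\}$.

Under $\mathbb Q_n$, the constructed data are independent of $J$, so the rejection probability is at most $2/q$.

Under $\mathbb P_n$, compare them with CCA data having identity marginal covariances and directions $(u,v^{(J)})$. Condition on $(u,z,J)$ and rotate by $R^T$. The two laws differ only in the pair $(u^Tg-\sqrt{tn},\,y_0)$, which is independent of the remaining coordinates in both. In our construction this pair is standard normal. In the CCA model it is normal with mean $(\sqrt t(\|z\|-\sqrt n),0)=O_P(1)$ and covariance
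$$\begin{pmatrix}1-t&\Delta\\ \Delta&1\end{pmatrix},$$
which has determinant $1-\rho^2$ and trace at most two.

The likelihood ratio of the constructed law to the CCA law is therefore bounded in probability under the constructed law. So events of vanishing CCA probability also have vanishing probability in our construction. In particular, the decoder errs with probability $o(1)$. ∎

### B. Proof of Theorem 3

Write $\psi=\psi(\gamma)>0$, and assume without loss of generality that $D_n\ge2$.

*Step 1: The posterior given $g$.* The blocks of $u$ remain independent given $g$. Put
$$\pi_i=\mathbb P(u_i\ne0\mid g),\qquad\Omega_B=\sum_{i\in B}\pi_i^2,\qquad\Omega=\sum_B\Omega_B.$$
The variables $\Omega_B$ are independent and lie in $[0,1]$. If $i^*$ is the true location in block $B$, then $\mathbb E\Omega_B=\mathbb E\pi_{i^*}$. Within a block, $\pi_i$ is proportional to $\ell_i=\cosh(\mu g_i)e^{-\mu^2/2}$, where $\mu^2=tn/s\le(\gamma+o(1))L$.

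The number of $i\ne i^*$ in the block with $g_i\ge\mu$ is binomial with mean at least $e^{L-\mu^2/2-o(L)}\ge e^{cL}$, because $\gamma<2$. Each such coordinate has $\ell_i\ge e^{\mu^2/2}/2$. By Chernoff's bound, $\sum_{i\in B}\ell_i\ge e^{L-o(L)}$ except with probability at most $e^{-L}$.

Also $\ell_{i^*}\le e^{\mu^2/2+\mu|Z|}$ for a standard normal $Z$. Using $\pi_{i^*}\le\pi_{i^*}^a$, with $a$ the maximizer in (1), we obtain $\mathbb E\Omega_B\le e^{-(\psi-o(1))L}$.

Define $\omega=\max\{1,\mathbb E\Omega\}/s\le1$ and $\Lambda=\max\{1,\Omega/(s\omega)\}$. Then
$$\omega\le e^{-(\psi-o(1))L},\qquad\mathbb E\Lambda^d\le1+d^d.\tag{6}$$
The first bound uses $n\ge e^{\psi L}$. The second follows by expanding $\Omega^d$ and grouping the terms by the at most $d^d$ patterns of equal blocks.

*Step 2: A generating function bound.* Condition on $g$, and collect the pairs $(x_a,y_a)$ in a vector $V$. Let $M_0$ and $M_1$ be its moment generating functions under the two hypotheses, and write $M_1/M_0=\sum_\nu r_\nu x^\nu$ as a power series. Under the null, $V=S+\sigma Z$, with $\sigma^2=1-\rho^2$ and $Z$ standard Gaussian and independent of $S$.

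For a polynomial $f$, put $H(x)=\mathbb E_0f(V+x)=(M_0(\partial)f)(x)$. Then
$$\mathbb E_1f=(M_1(\partial)f)(0)=\sum_\nu r_\nu\,\partial^\nu H(0).$$
Jensen's inequality over $S$, followed by Parseval's identity for Hermite polynomials in $Z$, gives
$$\mathbb E_0f^2\ge\sum_\nu\frac{\sigma^{2|\nu|}}{\nu!}\{\partial^\nu H(0)\}^2.$$
The law of $g$ is the same under both hypotheses. Cauchy–Schwarz, first in $\nu$ and then in $g$, yields
$$\mathrm{Adv}(D_n)^2\le\mathbb E_g\sum_{|\nu|\le D_n}\nu!\,\sigma^{-2|\nu|}r_\nu^2.\tag{7}$$

*Step 3: Cumulants.* Let $\Theta_{ai}$ and $\chi_a$ be the variables dual to $(x_a)_i$ and $y_a$. Up to a factor common to both hypotheses, the moment generating function is
$$\mathbb E\exp\Big\{\sum_{a,i}\Theta_{ai}\big(\sqrt{-t}\,\zeta_a+\Delta\chi_a\big)u_i\Big\}.$$
Here the $\zeta_a$ are independent standard normals, and $u$ independently follows its posterior. Hence $K=\log(M_1/M_0)$ equals
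$$\sum_{k\ge1,\,j\ge0}\frac{\Delta^k(\sqrt{-t})^j}{k!\,j!}\sum_{\mathbf a,\mathbf i}c_{\mathbf a,\mathbf i}\prod_{l\le k}\chi_{a_l}\prod_{l\le k+j}\Theta_{a_li_l},$$
where $c_{\mathbf a,\mathbf i}$ is the joint cumulant of
$$u_{i_1},\dots,u_{i_k},\ \zeta_{a_{k+1}}u_{i_{k+1}},\dots,\zeta_{a_{k+j}}u_{i_{k+j}}.$$
Such a term has degree $d=2k+j$. Only $d\le D_n$ matters.

Form a bipartite multigraph whose vertices are the $r$ distinct rows among $a_{k+1},\dots,a_{k+j}$ and the $b$ distinct blocks met by $\mathbf i$. For each $l>k$, join $a_l$ to the block of $i_l$. By independence, the cumulant vanishes unless this graph is connected. By symmetry of $\zeta_a$, it vanishes unless every row has even degree. Nonzero terms therefore satisfy
$$r+b\le j+1,\qquad2r\le j.\tag{8}$$

Distinct coordinates of one block are never both nonzero, and different blocks are independent. The moment-cumulant formula thus gives
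$$|c_{\mathbf a,\mathbf i}|\le D_n^{Cd}\,s^{-(k+j)/2}\prod_{\text{distinct }i\text{ in }\mathbf i}\pi_i.$$
There are at most $D_n^{Cd}$ patterns of equalities among the rows, coordinates and blocks. For a given pattern, the rows can be chosen in at most $n^{k+r}$ ways. The sum of $\prod\pi_i^2$ over the coordinates is at most $\Omega^b$, because $\Omega_B\le1$.

Put $\bar\Omega=\Lambda s\omega\ge\max\{1,\Omega\}$. By (8) and $k\ge1$, we have $b\le j-r+k$. Therefore
$$\Delta^{2k}\frac{n^{k+r}\bar\Omega^b}{s^{k+j}}\le\Big(\frac{n\Delta^2\bar\Omega}s\Big)^k\Big(\frac ns\Big)^r\Big(\frac{\bar\Omega}s\Big)^{j-r}\le\Lambda^d(n\Delta^2\omega)^k\Big(\frac{n\omega}s\Big)^{j/2}.$$
By (6) and the signal assumption, $n\Delta^2\omega\le e^{-(\epsilon-o(1))L}$ and $n\omega/s\le e^{-(\psi-o(1))L}$.

Let $K_d$ be the degree $d$ part of $K$, and let $|\cdot|$ be the Euclidean norm of a polynomial's coefficients. Each monomial arises from at most $d!$ index tuples. We conclude that
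$$|K_d|^2\le(D_n^C\Lambda e^{-cL})^d.$$

*Step 4: Summation.* The degree $d$ part of $M_1/M_0=e^K$ is a sum of at most $2^d$ terms $K_{d_1}\cdots K_{d_l}/l!$ with $d_1+\dots+d_l=d$. A monomial of degree $d$ has at most $d^d$ ordered factorizations into $l$ monomials. By Cauchy–Schwarz,
$$|K_{d_1}\cdots K_{d_l}|^2\le d^d\prod_i|K_{d_i}|^2.$$
Combining this with (6), (7) and $\nu!\le D_n^{|\nu|}$, and enlarging $C$, gives
$$1\le\mathrm{Adv}(D_n)^2\le1+\sum_{d=1}^{D_n}(D_n^Ce^{-cL})^d.$$
The sum tends to zero if $D_n\le e^{cL/(2C)}$. ∎

## Appendix E. An Auxiliary Lemma on Stepwise Regression

We use a variant of Zhang's forward-backward selection [17]. Given $y\in\mathbb R^m$, let $P_T$ be the projection onto the span of $\mathbf Y_T$, and let $P_T^\perp=I-P_T$. Put
$$G(T)=\|P_T^\perp y\|^2+\ell|T|,\qquad\ell=A\log q,$$
where $A$ is a large constant. Start from $T=\emptyset$. Add or delete one index whenever this lowers $G$ by at least $\ell/2$. Stop when no such move exists, or after $m$ moves. Return $T$ and the least squares fit $\widehat\beta$ on $T$.

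**Lemma 6.** *Let $y=\mathbf Y\beta+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I)$ is independent of $\mathbf Y$ and $\beta^T\Sigma_y\beta+\sigma^2\le1$. Suppose $|D(\beta)|\le s_y$ and $s_y\log q\le cm$. For suitable $A,c,C$ depending only on $\mathcal B$, with high probability,*
$$\|\widehat\beta-\beta\|^2\le Cs_y\log q/m.$$
*If also $\beta_j^2\ge C\log q/m$ for all $j\in D(\beta)$, then $T=D(\beta)$ with high probability.*

*Proof.* Let $S=D(\beta)$. With high probability, the following all hold:

1. $\|y\|^2\le2m$ and $\|P_S\varepsilon\|^2\le Cs_y\log q$.
2. $m/(2\mathcal B)\le\|\mathbf Yx\|^2\le2\mathcal Bm$ for every unit $x$ with at most $c_0m/\log q$ nonzero entries.
3. $Z_T:=\|(P_{T\cup S}-P_{T\cap S})\varepsilon\|^2\le C|T\triangle S|\log q$ for every $T$.

For item 3, the projection has rank at most $d=|T\triangle S|$, and at most $q^d$ sets lie at distance $d$ from $S$.

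Since $G(\emptyset)\le2m$, the procedure stops before $m$ moves, and $|T|\le2m/\ell$. For large $A$ and small $c$, item 2 therefore applies on $T\cup S$. Put $M=S\setminus T$ and $F=T\setminus S$. The constants in the next three displays do not depend on $A$.

No addition is accepted, so $(\mathbf Y_j^TP_T^\perp y)^2\le Cm\ell$ for $j\in M$. The matrix $P_T^\perp\mathbf Y_M$ has squared singular values at least $m/(2\mathcal B)$, and its columns span the range of $P_{T\cup S}-P_T$. Hence
$$\|P_T^\perp\mathbf Y_M\beta_M+(P_{T\cup S}-P_T)\varepsilon\|^2=\|(P_{T\cup S}-P_T)y\|^2\le C\ell|M|,$$
which implies
$$m\|\beta_M\|^2\le C(\ell|M|+Z_T).$$
Deleting $j\in F$ raises the residual sum of squares by at most $2\mathcal Bm\widehat\beta_j^2$. It raises it by at least $\ell/2$, since the deletion is not accepted. Thus
$$\ell|F|\le Cm\|\widehat\beta_F\|^2\le C\|(P_T-P_{T\cap S})y\|^2\le C(m\|\beta_M\|^2+Z_T)\le C(\ell|M|+Z_T).$$
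By item 3, $Z_T\le C\ell(|M|+|F|)/A$. For large $A$, we obtain $|F|\le C|M|$ and $m\|\beta_M\|^2\le C\ell|M|$. Under the minimal signal assumption, this forces $M=\emptyset$ and then $F=\emptyset$.

In general, $\mathbf Y(\widehat\beta-\beta)=P_T\varepsilon-P_T^\perp\mathbf Y_M\beta_M$ and $\|P_T\varepsilon\|^2\le Z_T+\|P_S\varepsilon\|^2$. The preceding bounds and item 2 give the estimation claim. ∎
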